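\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\square$\medskip}

\title{Recovering the finest pattern of mutual independence\\ at the cost of a single test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X$ be an $n$-dimensional normal variable with an arbitrary nonsingular covariance matrix. We determine how many observations are needed to recover its finest pattern of mutual independence $\mu(X)$ when the mutual information across every dichotomy is either zero or at least $\varepsilon$. For an error probability $\alpha$ between $\exp(-n^{1/4})$ and $1/4$, the minimax sample size is of order $n+n\sqrt{\ln(1/\alpha)}/\varepsilon$. When $n\to\infty$ and $\alpha\to0$ with $\varepsilon$ bounded, it is equivalent to $n\sqrt{\ln(1/\alpha)}/\varepsilon$. Constant included, this is the cost of testing one balanced dichotomy specified in advance. The bound is attained in polynomial time, with no assumption on sparsity, on conditioning, or on the number and sizes of the blocks. We also show that testing all dichotomies with a false discovery rate correction can fail with a number of observations of order $n^{3/2}/\ln n$ on models for which $O(n)$ are enough.
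\end{abstract}

\section{Introduction}

A collection $X=\{X_1,\dots,X_n\}$ of random variables admits a unique finest partition $\mu(X)=B_1\mid\dots\mid B_K$ such that
\begin{equation}
 \Pr(X)=\prod_{l=1}^K\Pr(X_{B_l}).
\end{equation}
For normal data, testing whether a \emph{given} partition yields such a factorization is a classical problem \citep{Wilks-1935,Kullback-1968}. Its high-dimensional version has been studied with respect to both null distributions \citep{Jiang-2013} and minimax lower bounds \citep{Ramdas-2016}.

Less is known about blind extraction, in which no partition is given. \citet{Ryabko-2017} obtained consistent algorithms for a fixed number of variables, and \citet{Marrelec-2021} proposed a Bayesian search. In the high-dimensional normal case, a common approach is to threshold the sample covariance or correlation matrix \citep{Mazumder-2012}. Along these lines, \citet{Devijver-2018} proved risk bounds for the estimated density. \citet{Broto-2019} proved exact recovery when the blocks have bounded sizes, the eigenvalues are bounded away from $0$ and $\infty$, and every split of a block is crossed by a sufficiently large covariance. \citet{Neykov-2019} tested the connectivity of sparse graphical models, also under conditions on individual entries.

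Our starting point is the work of \citet{Marrelec-2023}. They showed that $\mu(X)$ is the intersection of all dichotomies $a\mid\bar a$ for which $X_a$ and $X_{\bar a}$ are independent. They then estimated it by running $2^{n-1}-1$ likelihood ratio tests with the correction of \citet{Benjamini-1995}. Their analysis keeps $n$ fixed, and their discussion identifies two obstacles that persist for normal data: the growth of the number of tests, and weak dependencies that are mistaken for independence. This raises a quantitative question. If each dichotomy that does not correspond to an independence carries a mutual information of at least $\varepsilon$, how many observations does it take to find $\mu(X)$?

One expects a large penalty for not knowing the partition. The statistic of a balanced dichotomy has about $n^2/4$ degrees of freedom, so it fluctuates on the scale $n$. Its extreme value over all dichotomies lies on the scale $n^{3/2}$, and we show that the exhaustive procedure does suffer from this (Proposition~\ref{pr:all}). Our main result is that the penalty can be avoided altogether. As $n\to\infty$ and $\alpha\to0$, with $\varepsilon$ bounded and $\alpha\geq\exp(-n^{1/4})$, the number of observations that is necessary and sufficient to recover $\mu(X)$ with probability $1-\alpha$ is
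\begin{equation}
 (1+o(1))\,\frac{n\sqrt{\ln(1/\alpha)}}{\varepsilon}
\end{equation}
(Theorems~\ref{th:up} and~\ref{th:low}). This is also the number needed to test a single balanced dichotomy. The procedure that attains it runs in polynomial time. We are not aware of an earlier guarantee of order $n/\varepsilon$ for arbitrary covariance matrices, even with extra logarithmic factors or unlimited computing time.

Section~\ref{s:res} defines the problem and states the main results. Section~\ref{s:inf} builds the procedure, and Section~\ref{s:disc} discusses its scope. The longer proofs are in the appendices.

\section{Mutual independence, gaps and sample size} \label{s:res}

We fix the notations (Section~\ref{ss:not}) and define the quantity that measures the difficulty of the problem (Section~\ref{ss:gap}). We then give the minimax sample size (Section~\ref{ss:mm}) and compare it with the behavior of exhaustive testing (Section~\ref{ss:all}).

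\subsection{Notations} \label{ss:not}

Let $N=\{1,\dots,n\}$. For $a\subset N$, we write $X_a=\{X_i:i\in a\}$, $\bar a=N\setminus a$, and $n_a$ for the cardinality of $a$. For two partitions, $\pi\leqslant\pi'$ means that $\pi$ is finer than $\pi'$. The intersection of a family of partitions is their coarsest common refinement, which is the one-block partition if the family is empty. Unless otherwise stated, a \emph{block} is a block of $\mu(X)$.

Throughout, $X$ is normal with unknown mean and unknown positive definite covariance matrix $\Sigma$. The data are $k$ independent and identically distributed (i.i.d.) realizations of $X$. For disjoint $a$ and $b$, the mutual information between $X_a$ and $X_b$ is
\begin{equation}
 I(X_a;X_b)=\frac12\ln\frac{\det(\Sigma_{aa})\det(\Sigma_{bb})}{\det(\Sigma_{a\cup b,a\cup b})}.
\end{equation}
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order. The error probability $\alpha$ is always assumed to satisfy
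\begin{equation} \label{eq:alpha}
 \exp(-n^{1/4})\leq\alpha\leq1/4 .
\end{equation}
We set $L=\ln(1/\alpha)$, so that $1\leq L\leq n^{1/4}$, and denote by $z_\alpha$ the upper $\alpha$-quantile of the standard normal distribution.

\subsection{The dichotomic gap} \label{ss:gap}

\begin{definition}
 The gap of a block $B$ is
 $$\gamma(B)=\min_{\emptyset\neq a\subsetneq B}I(X_a;X_{B\setminus a}),$$
 with $\gamma(B)=\infty$ if $B$ is a singleton. The dichotomic gap of $X$ is $\gamma(X)=\min_B\gamma(B)$.
\end{definition}

Since $\mu(X)$ is the finest pattern, every gap is positive. Moreover, $I(X_a;X_{\bar a})=\sum_BI(X_{B\cap a};X_{B\setminus a})$. Hence $\gamma(X)$ is the smallest nonzero mutual information across a dichotomy of $N$.

For instance, if $n=4$ and $\mu(X)=12\mid3\mid4$, then $\gamma(X)=I(X_1;X_2)$. In higher dimension, a large gap need not be visible on any entry of $\Sigma$. Let $\mathbf1$ be the vector of ones and take $\Sigma^{-1}=\Id+\mathbf1\mathbf1^\top$. All partial correlations equal $-1/2$, so that $\gamma(X)\geq\frac12\ln\frac43$ by the chain rule. Yet all correlations equal $-1/n$, which is below their sampling error until $k$ is of order $n^2$. For $\Sigma=\Id+\mathbf1\mathbf1^\top$, the same holds with the roles of correlations and partial correlations exchanged, up to sign.

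\subsection{The minimax sample size} \label{ss:mm}

\begin{definition}
 Let $k^*(n,\varepsilon,\alpha)$ be the smallest $k$ for which some estimator equals $\mu(X)$ with probability at least $1-\alpha$ whenever $\gamma(X)\geq\varepsilon$. Let $k^\circ(n,\varepsilon,\alpha)$ be the smallest $k$ for which, given $a=\{1,\dots,\lfloor n/2\rfloor\}$, some test of $I(X_a;X_{\bar a})=0$ against $I(X_a;X_{\bar a})\geq\varepsilon$ has both error probabilities at most $\alpha$.
\end{definition}

The upper bound holds block by block, and so requires no assumption on $\gamma(X)$.

\begin{theorem} \label{th:up}
 For every $\eta\in(0,1)$, there is a constant $C_\eta$ with the following property. Let $n\geq C_\eta$ and $\varepsilon>0$, and let $\alpha$ satisfy \eqref{eq:alpha}. The procedure of Section~\ref{ss:sum} uses at most
 \begin{equation} \label{eq:up}
  \frac n\varepsilon\left[(1+\eta)\sqrt{\ln(1/\alpha)}+C_\eta\right]+C_\eta n
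 \end{equation}
 observations and returns a partition $\hat\mu$ such that, for every $\Sigma$, with probability at least $1-\alpha$,
 \begin{enumerate}
  \item $\hat\mu\leqslant\mu(X)$;
  \item every block $B$ of $\mu(X)$ with $\gamma(B)\geq\varepsilon$ is a block of $\hat\mu$.
 \end{enumerate}
 In particular, $\hat\mu=\mu(X)$ on this event if $\gamma(X)\geq\varepsilon$. For fixed $\eta$, the procedure performs a number of arithmetic operations and symmetric eigendecompositions that is polynomial in the size of the data.
\end{theorem}

In words, variables from different blocks are not grouped together, and only a block with a weak internal dichotomy can be split. The next result shows that \eqref{eq:up} cannot be improved.

\begin{theorem} \label{th:low}
 For every $\eta\in(0,1)$, there is a constant $C_\eta$ such that, for $n\geq C_\eta$, $\varepsilon>0$ and $\alpha$ satisfying \eqref{eq:alpha}, both $k^*$ and $k^\circ$ are at least
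 \begin{equation} \label{eq:low}
  \max\left\{\frac n2,\ (1-\eta)\frac{nz_\alpha}{\sqrt2\,\varepsilon}-C_\eta n\right\}.
 \end{equation}
\end{theorem}

See Appendices~\ref{an:up} and~\ref{an:low} for the proofs. For a given dichotomy and fixed $\alpha$, the order $n/\varepsilon$ in \eqref{eq:low} is due to \citet{Ramdas-2016}, who use the cross-covariance in place of the mutual information.

\begin{corollary} \label{co:main}
 There are absolute constants $c,C>0$ such that, for $n\geq C$, $\varepsilon>0$ and $\alpha$ satisfying \eqref{eq:alpha}, both $k^*$ and $k^\circ$ lie between $c$ and $C$ times $n+n\sqrt L/\varepsilon$. If in addition $n\to\infty$, $\alpha\to0$ and $\varepsilon=o(\sqrt L)$, then
 \begin{equation}
  k^*(n,\varepsilon,\alpha)\sim k^\circ(n,\varepsilon,\alpha)\sim\frac{n\sqrt{\ln(1/\alpha)}}{\varepsilon}.
 \end{equation}
\end{corollary}

\begin{proof}
 The bound \eqref{eq:up} holds for $k^*$ by Theorem~\ref{th:up}. It holds for $k^\circ$ by Proposition~\ref{pr:final} below, applied to the two given halves after the pilot step. Both statements follow by comparing \eqref{eq:up} with \eqref{eq:low}, since $z_\alpha/\sqrt{2L}$ is bounded away from $0$ for $\alpha\leq1/4$ and tends to $1$ as $\alpha\to0$.
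\end{proof}

\subsection{Testing every dichotomy} \label{ss:all}

With $S$ the sample covariance matrix, the procedure of \citet{Marrelec-2023} computes
\begin{equation} \label{eq:wilks}
 T_a=(k-1)\ln\frac{\det(S_{aa})\det(S_{\bar a\bar a})}{\det(S)}
\end{equation}
for all dichotomies, applies the Benjamini--Hochberg correction to the $p$-values, and intersects the dichotomies that are not rejected. The $p$-values come from the chi-squared distribution with $n_an_{\bar a}$ degrees of freedom. This approximation is known to deteriorate in high dimension \citep{Jiang-2013}, but replacing it with the exact null distribution does not make the procedure optimal.

\begin{proposition} \label{pr:all}
 There is a constant $c>0$ with the following property. Let $n\to\infty$ through even values, with $4n\leq k-1\leq cn^{3/2}/\ln n$. Run the above procedure at a fixed level in $(0,1/2]$, with either chi-squared or exact $p$-values. In each case, there are variables $X$ with $\gamma(X)\geq\frac12\ln\frac43$ for which the probability of recovering $\mu(X)$ tends to $0$.
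\end{proposition}

This is proved in Appendix~\ref{an:all}. For the same variables and any fixed $\alpha$, Theorem~\ref{th:up} requires $O(n)$ observations.

\section{Inference} \label{s:inf}

The procedure merges variables into clusters until a bounded number remain, and only then tests dichotomies. We introduce its basic statistic (Section~\ref{ss:score}), a round of merging (Section~\ref{ss:round}), a step that makes the later rounds inexpensive (Section~\ref{ss:cond}), and the final tests (Section~\ref{ss:final}). Section~\ref{ss:sum} assembles them.

Set $\zeta=\eta/100$. We choose an integer $m_0$ that is large enough in terms of $\eta$, and assume that $n$ is large enough in terms of $\eta$ and $m_0$. Orthonormal contrasts turn the data into $k-1$ i.i.d.\ centered observations with covariance $\Sigma$. We use them in disjoint \emph{batches}. All probabilities concerning a batch are conditional on the earlier ones.

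A pilot batch of size $\lceil36n/\zeta^2\rceil$ yields a sample covariance matrix $\tilde\Sigma$. With probability at least $1-2e^{-n/2}$ (Appendix~\ref{an:facts}),
\begin{equation} \label{eq:pilot}
 (1-\zeta)\Sigma\preceq\tilde\Sigma\preceq(1+\zeta)\Sigma.
\end{equation}
Propositions~\ref{pr:score} to~\ref{pr:final} assume \eqref{eq:pilot}.

At any time, $N$ is partitioned into \emph{clusters}, each of which is either \emph{active} or \emph{retired}. The union of the active clusters is denoted by $W$.

\begin{definition}
 A block $B$ is strong if $\gamma(B)\geq\varepsilon$. The state of the procedure is sound if every cluster is contained in a block, and no retired cluster is a proper subset of a strong block.
\end{definition}

In a sound state, a strong block is thus either a retired cluster or a subset of $W$. Computations are carried out on a working variable $Y$, obtained from $X$ by an invertible linear change of coordinates within each cluster. Such a change does not affect the mutual information between unions of clusters. Initially, $Y=X$.

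\subsection{Scoring one set against a list of variables} \label{ss:score}

Let $A\subset N$ be nonempty, and let $J=(j_1,\dots,j_b)$ be an ordered list of indices outside $A$. Put $J_i=\{j_1,\dots,j_{i-1}\}$. Denote by $v(j\mid U)$ the conditional variance of $Y_j$ given $Y_U$, and by $\tilde v(j\mid U)$ the same quantity computed from $\tilde\Sigma$. The numbers
$$r_i=\frac{v(j_i\mid J_i)}{v(j_i\mid J_i\cup A)}-1=\exp\left[2I(Y_A;Y_{j_i}\mid Y_{J_i})\right]-1$$
are nonnegative, and the chain rule gives
\begin{equation} \label{eq:chain}
 \sum_{i=1}^br_i\geq2I(Y_A;Y_J).
\end{equation}
In a sound state, if $A$ is contained in a block and $j_i$ is outside that block, then $r_i=0$. The $r_i$'s therefore account for all the dependence between $A$ and $J$, and they assign it to the block of $A$ only.

For a batch of size $\nu$, let $\RSS(j\mid U)$ be the residual sum of squares in the regression of $Y_j$ on $Y_U$. With $d_i=\nu-n_A-i+1$, the \emph{scores} of $A$ against $J$ are
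\begin{equation}
 \xi_i=\frac{\RSS(j_i\mid J_i)-(1+n_A/d_i)\,\RSS(j_i\mid J_i\cup A)}{\tilde v(j_i\mid J_i\cup A)}.
\end{equation}
They are centered versions of the step-down statistics of \citet{Roy-1958}.

\begin{proposition} \label{pr:score}
 Assume that $\nu\geq(n_A+b)/\zeta$. There are nonnegative functions $\theta_1,\dots,\theta_b$ of the batch, called drifts, such that $\theta_i=0$ whenever $r_i=0$, and such that the following holds.
 \begin{enumerate}
  \item With probability at least $1-2b\exp(-\zeta^2\nu/144)$, we have $|\theta_i-\nu r_i|\leq3\zeta\nu r_i$ for all $i$.
  \item For fixed $c\in[-1,1]^b$, $x\in(0,\zeta]$ and $u>0$, with probability at least $1-e^{-u}$,
  \begin{equation} \label{eq:mart}
   \sum_ic_i(\xi_i-\theta_i)\leq(1+6\zeta)\,x\sum_ic_i^2(n_A+2\theta_i)+\frac ux.
  \end{equation}
 \end{enumerate}
\end{proposition}

See Appendix~\ref{an:score} for a proof. Neither bound involves the eigenvalues of $\Sigma$.

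\subsection{One round of merging} \label{ss:round}

A round has two integer parameters. The first, $m\in[m_0,n]$, is an upper bound on the number of active clusters. The second, $g\in[1,m^{0.01}]$, is a number of lists. With $w=n\sqrt L$, the round uses the thresholds
\begin{equation}
 t_1=wm^{-0.85},\qquad t_2=w^2m^{-1.15},\qquad t_3=wm^{-0.06},
\end{equation}
and two new batches, each of size
\begin{equation} \label{eq:nu}
 \nu=\left\lceil\frac{8n}{\zeta g}+\frac{w}{\varepsilon}\,m^{-0.05}\right\rceil.
\end{equation}

Cut each active cluster into as few \emph{atoms} as possible, each with at most $s=\lceil n/m\rceil$ indices. There are at most $2m$ atoms. Distribute them as evenly as possible among $g$ lists, and order the indices in each list. A list then has at most $6n/g$ indices. A \emph{candidate} is a nonempty union of active clusters that consists of at most $m^{0.01}$ atoms.

For a candidate $A$ and a batch $h\in\{1,2\}$, compute the scores of $A$ against each list (with the indices of $A$ deleted), and add up the scores within each atom. The result is a vector $Z^h_A$ indexed by the atoms, with zeros on the atoms of $A$. We say that $A$ is \emph{quiet} if $\|Z^1_A\|_\infty\leq t_1$ and $\|Z^2_A\|_\infty\leq t_1$. The following rules are applied to the current active clusters, in any fixed order, until neither applies.
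\begin{description}
 \item[Rule 1.] If a cluster $A$ is a candidate and $|Z^h_{A,j}|>t_1$ for some $h$ and some atom $j$, merge $A$ with the cluster that contains atom $j$.
 \item[Rule 2.] If two distinct clusters $A$ and $A'$ are quiet candidates and $\langle Z^1_A,Z^2_{A'}\rangle>t_2$, merge them.
\end{description}
The atoms, lists and batches stay fixed during the round. At its end, we retire each cluster $A$ that is a candidate and satisfies $\sum_jZ^1_{A,j}<t_3$.

Rule~1 grows a cluster along a conditional dependence, as in the oracle algorithm of \citet{Ryabko-2017}. Rule~2 is a weighted form of the count of common neighbors used for planted partitions \citep[e.g.,][]{Chen-2016}. It covers the case where the dependence is spread so thinly that no single link is detectable. Many thinly spread nonnegative vectors cannot all be nearly orthogonal, whereas drift vectors from different blocks have disjoint supports.

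\begin{proposition} \label{pr:round}
 Assume that the state is sound, with at most $m$ active clusters. Assume also that $g=1$, or that the covariance matrix of $Y_W$ has its eigenvalues in $[1/3,3]$. With probability at least $1-\alpha/m^2$, the round ends in a sound state with at most $\lfloor m^{0.995}\rfloor$ active clusters.
\end{proposition}

This is proved in Appendix~\ref{an:round}. Because of the factor $m^{-0.05}$, the second terms of \eqref{eq:nu} add up, over all rounds, to an arbitrarily small fraction of $n\sqrt L/\varepsilon$.

\subsection{Removing ill-conditioning} \label{ss:cond}

If every round used $g=1$, the first terms of \eqref{eq:nu} would add up to a multiple of $n\ln\ln n$. To take $g$ larger, we need a well-conditioned working variable. It is obtained by further merging, once at most $n^{1/5}$ active clusters remain.

Let $\tilde D$ be the block-diagonal part of $\tilde\Sigma_{WW}$ with respect to the active clusters. Suppose that $\tilde\Sigma_{WW}\,c=\lambda\tilde Dc$ for some $c\neq0$ and some $\lambda\notin[1/2,2]$. For each active cluster $A$ with $c_A\neq0$, form the scalar variable $U_A=c_A^\top X_A$. On a new batch of size $\lceil n^{4/5}\rceil$, find the two of these variables whose sample correlation is largest in absolute value, and merge their clusters. Update $\tilde D$ and repeat as long as such a $\lambda$ exists. Then set $Y_W=\tilde D^{-1/2}X_W$; the working variable is not changed afterwards.

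\begin{proposition} \label{pr:cond}
 Start from a sound state with at most $n^{1/5}$ active clusters. This step uses at most $2n$ observations. With probability at least $1-\alpha/4$, it ends in a sound state in which the covariance matrix of $Y_W$ has its eigenvalues in $[1/3,3]$.
\end{proposition}

See Appendix~\ref{an:cond} for a proof. The eigenvalue bounds remain valid when $W$ later shrinks.

\subsection{Testing the remaining dichotomies} \label{ss:final}

Suppose that at most $m_0$ active clusters remain. Set $u_0=L+m_0+2$ and take a last batch of size
\begin{equation} \label{eq:last}
 \nu=\left\lceil\frac n\zeta+(1+10\zeta)\frac{n\sqrt{u_0}}\varepsilon\right\rceil.
\end{equation}
For each dichotomy $A\mid W\setminus A$ of $W$ into unions of clusters, add up the scores of $A$ against $W\setminus A$. Retain the dichotomy if the sum is at most $t_0=(1+3\zeta)n\sqrt{u_0}$.

\begin{proposition} \label{pr:final}
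 Whether or not the state is sound, the following holds with probability at least $1-\alpha/4$. Every tested dichotomy with $I(X_A;X_{W\setminus A})=0$ is retained, and no tested dichotomy with $I(X_A;X_{W\setminus A})\geq\varepsilon$ is retained.
\end{proposition}

\begin{proof}
 Let $\xi$ and $\theta$ be the sums of the scores and of the drifts for one dichotomy. Apply \eqref{eq:mart} with $c=\pm\mathbf1$, $u=u_0$ and $x=2\sqrt{u_0}/n\leq\zeta$. Since $n_Ab\leq n^2/4$, each of the two inequalities
 $$\pm(\xi-\theta)\leq t_0+3\zeta\theta$$
 fails with probability at most $e^{-u_0}$. If the mutual information is zero, then $\theta=0$, and the first inequality gives $\xi\leq t_0$. If it is at least $\varepsilon$, the second inequality, the first part of Proposition~\ref{pr:score} and \eqref{eq:chain} give
 $$\xi\geq2(1-3\zeta)^2\nu\varepsilon-t_0>t_0,$$
 because $(1-3\zeta)^2(1+10\zeta)>1+3\zeta$. The total probability of failure is at most $2^{m_0}(e^{-u_0}+2ne^{-\zeta n/144})\leq\alpha/4$.
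\end{proof}

\subsection{Summary of the procedure} \label{ss:sum}

\begin{enumerate}
 \item Compute $\tilde\Sigma$. Start with $n$ active singletons, $Y=X$ and $m=n$.
 \item While $m>n^{1/5}$, run a round with $g=1$ and replace $m$ with $\lfloor m^{0.995}\rfloor$.
 \item Remove ill-conditioning as in Section~\ref{ss:cond}.
 \item While $m>m_0$, run a round with $g=\lfloor m^{0.01}\rfloor$ and replace $m$ with $\lfloor m^{0.995}\rfloor$.
 \item Test the remaining dichotomies as in Section~\ref{ss:final}. The estimate $\hat\mu$ consists of the retired clusters and of the intersection of the retained dichotomies of $W$.
\end{enumerate}
If $W$ becomes empty, or if the number of active clusters ever exceeds $m$, the procedure stops and returns the current clusters. Step~5 is the reconstruction rule of \citet{Marrelec-2023}, applied to a bounded number of clusters.

\section{Discussion} \label{s:disc}

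We determined the sample size needed to recover the finest pattern of mutual independence of a normal variable, in terms of its weakest nonzero dichotomy. The answer is exact in order for every $\varepsilon$, and exact to first order for small error probabilities. Of the two obstacles raised by \citet{Marrelec-2023}, weak dependence is intrinsic and costs a factor $1/\varepsilon$. The exponential number of dichotomies has no first-order statistical cost, and it does not force an exponential running time.

The reason is that the hardest decisions come last. When $m$ clusters remain, most of them have $O(n/m)$ variables, and their dependence on the others is easier to detect than that of a balanced dichotomy. Rule~2 turns this advantage into correct merges. In the regime of the sharp constant, almost all the data can then be saved for a bounded number of tests.

The result has limits. The exponents were chosen to keep the proofs short, and the resulting $m_0$ and $C_\eta$ are far too large for the procedure to be used as it stands. We have not assessed a tuned version numerically. For fixed $\alpha$, we obtain the order of $k^*$ but not its constant, and error probabilities below $\exp(-n^{1/4})$ are not covered. The equivalence of $k^*$ and $k^\circ$ concerns the worst case, and sparse or otherwise structured models may be easier. Finally, the chain rule and the disjointness of supports hold for any distribution, but the scores and the conditioning step rely on normality.

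\appendix

\section{Standard facts} \label{an:facts}

Let $G$ be a $\nu$-by-$d$ matrix of independent standard normal variables, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, its singular values lie in
\begin{equation} \label{eq:ds}
 \left[\sqrt\nu-\sqrt d-t,\ \sqrt\nu+\sqrt d+t\right]
\end{equation}
\citep[Theorem~II.13]{Davidson-2001}. Let $S$ be the sample covariance matrix of $\nu$ centered normal observations with $d$-by-$d$ covariance matrix $\Gamma$. Taking $t=\delta\sqrt\nu/6$ shows that, for $\delta\in(0,1)$ and $\nu\geq36d/\delta^2$,
\begin{equation} \label{eq:cov}
 \Pr\left[(1-\delta)\Gamma\preceq S\preceq(1+\delta)\Gamma\right]\geq1-2\exp(-\delta^2\nu/72).
\end{equation}

A chi-squared variable with $d$ degrees of freedom and noncentrality $\Lambda$ has moment generating function $(1-2y)^{-d/2}\exp[\Lambda y/(1-2y)]$. Hence, for $|y|<1/2$,
\begin{equation} \label{eq:mgf}
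 \ln\E\exp\left\{y\left[\chi^2_d(\Lambda)-d-\Lambda\right]\right\}\leq\frac{(d+2\Lambda)y^2}{1-2|y|}.
\end{equation}
In the central case, we also use $\Pr(\chi^2_d\geq d+2\sqrt{dx}+2x)\leq e^{-x}$ \citep[Lemma~1]{Laurent-2000}.

Finally, let $\bar\Phi$ be the standard normal tail function. By Cram\'er's theorem \citep[Chap.~VIII]{Petrov-1975}, both $\Pr(\chi^2_d>d+x\sqrt{2d})$ and $\Pr(\chi^2_d<d-x\sqrt{2d})$ are equivalent to $\bar\Phi(x)$ when $d\to\infty$ and $0\leq x=o(d^{1/6})$.

\section{Proof of Proposition~\ref{pr:score}} \label{an:score}

Write $v_i=v(j_i\mid J_i\cup A)$ and $\kappa_i=v_i/\tilde v(j_i\mid J_i\cup A)$. A conditional variance is a minimum of variances of linear combinations, so \eqref{eq:pilot} gives $(1+\zeta)^{-1}\leq\kappa_i\leq(1-\zeta)^{-1}$.

View the batch as a matrix with $\nu$ rows, and let $\mathcal F_i$ be generated by the columns in $A\cup\{j_1,\dots,j_i\}$. Given $\mathcal F_{i-1}$, column $j_i$ follows a normal linear model with error variance $v_i$ and a design of rank $n_A+i-1$. Let $\beta$ be the vector of coefficients of $Y_A$ in this model. By Cochran's theorem, the conditional distribution of $\xi_i$ is that of
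$$\kappa_i\left[\chi^2_{n_A}(\Lambda_i)-\frac{n_A}{d_i}\chi^2_{d_i}\right].$$
Here the two chi-squared variables are independent, and $v_i\Lambda_i$ is the residual sum of squares in the regression of $\beta^\top Y_A$ on $Y_{J_i}$. We define $\theta_i=\kappa_i\Lambda_i=\E(\xi_i\mid\mathcal F_{i-1})$.

We have $\Var(\beta^\top Y_A\mid Y_{J_i})=v(j_i\mid J_i)-v_i=r_iv_i$. Hence $\Lambda_i$ is distributed as $r_i\chi^2_{\nu-i+1}$, and it vanishes if $r_i=0$. Note that $(1-\zeta)\nu\leq\nu-i+1\leq\nu$. By \eqref{eq:cov} with $d=1$, the ratio $\theta_i/(\nu r_i)$ for $r_i>0$ lies between $(1-\zeta)^2/(1+\zeta)$ and $(1+\zeta)/(1-\zeta)$, except with probability at most $2\exp(-\zeta^2\nu/144)$. (This bound is trivial if $\nu<72/\zeta^2$.) A union bound proves the first part.

For $|y|\leq\zeta$, Equation~\eqref{eq:mgf} and the inequality $n_A/d_i\leq\zeta/(1-\zeta)$ yield
$$\ln\E\left[e^{y(\xi_i-\theta_i)}\mid\mathcal F_{i-1}\right]\leq\frac{\kappa_i^2y^2(n_A+n_A^2/d_i+2\Lambda_i)}{1-2\kappa_i\zeta}\leq\frac{y^2(n_A+2\theta_i)}{(1-\zeta)^2(1-3\zeta)}\leq(1+6\zeta)y^2(n_A+2\theta_i).$$
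Taking $y=xc_i$ and conditioning successively, we see that
$$\exp\left[x\sum_ic_i(\xi_i-\theta_i)-(1+6\zeta)x^2\sum_ic_i^2(n_A+2\theta_i)\right]$$
has expectation at most $1$. Markov's inequality gives \eqref{eq:mart}.

\section{Proof of Proposition~\ref{pr:round}} \label{an:round}

All comparisons between powers of $m$ below hold because $m\geq m_0$. The family of candidates is determined before the two batches are drawn, and it has at most $(2m)^{m^{0.01}}$ members. A candidate has $n_A\leq2nm^{-0.99}\leq2n/g$ indices, so Proposition~\ref{pr:score} applies to every candidate and every list. Define the vectors $\Theta^h_A$ and $R_A$ in the same way as $Z^h_A$, with $\theta_i$ and $\nu r_i$, respectively, in place of $\xi_i$. Both are nonnegative. If $A$ is contained in a block, both vanish on the atoms outside that block.

\paragraph{The lists capture the dependence.} We first show that
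\begin{equation} \label{eq:mass}
 \|R_A\|_1\geq\frac{2\nu}{81}\,I(X_A;X_{W\setminus A}).
\end{equation}
If $g=1$, this follows from \eqref{eq:chain}. Otherwise, the covariance matrix $\Gamma$ of $Y_W$ has its eigenvalues in $[1/3,3]$, and so do its principal submatrices and their Schur complements. For $U\subset W\setminus A$, set $P=\Gamma_{AU}\Gamma_{UU}^{-1}\Gamma_{UA}$. Then
$$2I(Y_A;Y_U)=-\ln\det\left(\Id-\Gamma_{AA}^{-1}P\right)=\ln\det\left[\Id+(\Gamma_{AA}-P)^{-1}P\right],$$
so that
$$\tfrac19\|\Gamma_{AU}\|_F^2\leq\tr\left(\Gamma_{AA}^{-1}P\right)\leq2I(Y_A;Y_U)\leq\tr\left[(\Gamma_{AA}-P)^{-1}P\right]\leq9\|\Gamma_{AU}\|_F^2.$$
Apply the lower bound to each list and the upper bound to $W\setminus A$. The squared Frobenius norm is additive over the lists, so \eqref{eq:chain} gives \eqref{eq:mass}.

\paragraph{A favorable event.} Set $u=Lm^{0.02}$. From $s\leq2n/m$, $\sqrt L\leq n^{1/8}$ and $m\leq n$, we obtain
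\begin{equation} \label{eq:sizes}
 u\leq wm^{-0.855},\qquad\sqrt{n_Asu}\leq2wm^{-0.985},\qquad\sqrt{n_Anu}\leq2wm^{-0.485}.
\end{equation}
We require three families of inequalities, for all candidates and both batches.

First, the first part of Proposition~\ref{pr:score} gives, coordinate by coordinate,
\begin{equation} \label{eq:e0}
 R_A/2\leq\Theta^h_A\leq2R_A.
\end{equation}

Second, for each atom $j$, apply \eqref{eq:mart} with $c$ equal to plus or minus the indicator of that atom, and with $x=\min\{\zeta,\sqrt{u/(n_As)}\}$. Using \eqref{eq:sizes}, this gives
\begin{equation} \label{eq:e1}
 |Z^h_{A,j}-\Theta^h_{A,j}|\leq3\zeta\Theta^h_{A,j}+3\sqrt{n_Asu}+u/\zeta\leq\tfrac12\Theta^h_{A,j}+t_1.
\end{equation}

Third, let $c$ be a vector indexed by the atoms and independent of batch $h$. Apply \eqref{eq:mart} to each list, with the coefficients $\pm c/\|c\|_\infty$ and with $x=\min\{m^{-1/2},\sqrt{u/(n_An)}\}$. Summing over the $g$ lists gives
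\begin{equation} \label{eq:e2}
 |\langle c,Z^h_A-\Theta^h_A\rangle|\leq\|c\|_\infty\left[(2+g)\sqrt{n_Anu}+4m^{-1/2}\|\Theta^h_A\|_1+gum^{1/2}\right].
\end{equation}
For $h=1$, we require \eqref{eq:e2} with $c=\mathbf1$ and with $c=Z^2_{A'}$ for every candidate $A'$. For $h=2$, we require it with $c=\Theta^1_{A'}$ for every candidate $A'$.

Altogether, \eqref{eq:mart} is used $\exp[O(m^{0.01}\ln m)]$ times. Each use fails with probability at most $e^{-u}\leq\alpha\exp(1-m^{0.02})$, for a total of at most $\alpha/(2m^2)$. Since $\nu\geq n^{0.99}$, the probability that \eqref{eq:e0} fails for some $A$ or $h$ is at most $4n(2m)^{m^{0.01}}\exp(-\zeta^2n^{0.99}/144)$. By \eqref{eq:alpha}, this is also at most $\alpha/(2m^2)$. We assume from now on that all these inequalities hold. They cover all candidates, and hence every cluster whose scores the rules may examine.

If $A$ is quiet, \eqref{eq:e1} and \eqref{eq:e0} give
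\begin{equation} \label{eq:quiet}
 \|\Theta^h_A\|_\infty\leq4t_1,\qquad\|R_A\|_\infty\leq8t_1,\qquad\|\Theta^h_A\|_1\leq8wm^{0.15}.
\end{equation}
The bracket in \eqref{eq:e2} is then at most $w(6m^{-0.475}+32m^{-0.35}+m^{-0.345})\leq wm^{-0.34}$. In particular,
\begin{equation} \label{eq:sum}
 \Big|\sum_jZ^1_{A,j}-\|\Theta^1_A\|_1\Big|\leq t_3/2.
\end{equation}
If $A$ and $A'$ are both quiet, the identity
$$\langle Z^1_A,Z^2_{A'}\rangle-\langle\Theta^1_A,\Theta^2_{A'}\rangle=\langle Z^1_A-\Theta^1_A,Z^2_{A'}\rangle+\langle\Theta^1_A,Z^2_{A'}-\Theta^2_{A'}\rangle$$
shows that
\begin{equation} \label{eq:inner}
 \left|\langle Z^1_A,Z^2_{A'}\rangle-\langle\Theta^1_A,\Theta^2_{A'}\rangle\right|\leq5t_1wm^{-0.34}=5w^2m^{-1.19}\leq t_2.
\end{equation}

\paragraph{Soundness.} Suppose that every current cluster is contained in a block. If atom $j$ is outside the block of a candidate $A$, then $\Theta^h_{A,j}=0$, and $|Z^h_{A,j}|\leq t_1$ by \eqref{eq:e1}. If two quiet candidates lie in different blocks, then $\langle\Theta^1_A,\Theta^2_{A'}\rangle=0$, and Rule~2 does not apply by \eqref{eq:inner}. By induction, every merge takes place within a block.

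When merging stops, every cluster that is a candidate is quiet. Suppose that such a cluster $A$ is a proper subset of a strong block. This block is contained in $W$, so $I(X_A;X_{W\setminus A})\geq\varepsilon$. By \eqref{eq:mass}, \eqref{eq:e0} and \eqref{eq:nu},
$$\|\Theta^1_A\|_1\geq\nu\varepsilon/81\geq wm^{-0.05}/81\geq2t_3.$$
By \eqref{eq:sum}, $A$ is not retired. The final state is therefore sound.

\paragraph{Progress.} At most $2m^{0.99}$ of the final active clusters have more than $m^{0.01}$ atoms. Let $A_1,\dots,A_q$ be the others. They are quiet and were not retired, so $\|R_{A_l}\|_1\geq t_3/4$ by \eqref{eq:sum} and \eqref{eq:e0}. Set $M=\sum_l\|R_{A_l}\|_1\geq qt_3/4$. The vectors $R_{A_l}$ are nonnegative and have at most $2m$ coordinates. The Cauchy--Schwarz inequality and \eqref{eq:quiet} thus give
$$\sum_{l\neq l'}\langle R_{A_l},R_{A_{l'}}\rangle=\Big\|\sum_lR_{A_l}\Big\|_2^2-\sum_l\|R_{A_l}\|_2^2\geq\frac{M^2}{2m}-8t_1M.$$
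Suppose that $q\geq128mt_1/t_3=128m^{0.21}$. Then $M\geq32mt_1$, and the right-hand side is at least $M^2/(4m)\geq q^2t_3^2/(64m)$. By \eqref{eq:e0}, some pair $l\neq l'$ satisfies
$$\langle\Theta^1_{A_l},\Theta^2_{A_{l'}}\rangle\geq\frac{t_3^2}{256m}=\frac{w^2m^{-1.12}}{256}>2t_2.$$
By \eqref{eq:inner}, Rule~2 applies to this pair, a contradiction. The number of active clusters is therefore at most $2m^{0.99}+128m^{0.21}\leq\lfloor m^{0.995}\rfloor$.

\section{Proof of Proposition~\ref{pr:cond}} \label{an:cond}

Set $q=n^{1/5}$. There are fewer than $q$ merges, so at most $2n$ observations are used.

Consider one iteration. By \eqref{eq:pilot}, the ratio $\Var(\sum_AU_A)/\sum_A\Var(U_A)$ is within a factor $(1+\zeta)/(1-\zeta)$ of $\lambda$. It therefore differs from $1$ by at least $1/3$. Let $\rho$ be the largest absolute correlation between two distinct $U_A$'s. Then
$$\frac13\sum_A\Var(U_A)\leq\Big|\sum_{A\neq A'}\mathrm{Cov}(U_A,U_{A'})\Big|\leq\rho\Big[\sum_A\sqrt{\Var(U_A)}\Big]^2\leq\rho\,q\sum_A\Var(U_A),$$
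so $\rho\geq1/(3q)$.

Apply \eqref{eq:cov} to the vector of the $U_A$'s with $\delta=1/(10q)$. This is allowed because $n^{4/5}\geq3600q^3$ for large $n$. Except with probability $2\exp(-n^{2/5}/7200)$, every uncorrelated pair has an absolute sample correlation of at most $\delta/(1-\delta)\leq1/(9q)$, while some pair has one of at least $(\rho-\delta)/(1+\delta)\geq1/(5q)$. The selected pair is then correlated, so its two clusters lie in the same block. By \eqref{eq:alpha}, the total probability of failure over all iterations is at most $\alpha/4$.

At termination, $\tilde D^{-1/2}\tilde\Sigma_{WW}\tilde D^{-1/2}$ has its eigenvalues in $[1/2,2]$. By \eqref{eq:pilot}, those of $\tilde D^{-1/2}\Sigma_{WW}\tilde D^{-1/2}$ lie in $[1/3,3]$.

\section{Proof of Theorem~\ref{th:up}} \label{an:up}

\paragraph{Correctness.} Equation~\eqref{eq:pilot} fails with probability at most $2e^{-n/2}\leq\alpha/4$. The rounds use distinct values of $m$, all larger than $m_0$, so their probabilities of failure add up to at most $\alpha\sum_{m>m_0}m^{-2}\leq\alpha/4$. Steps~3 and~5 each fail with probability at most $\alpha/4$. With probability at least $1-\alpha$, the state is therefore sound throughout, the number of active clusters never exceeds $m$, and the conclusion of Proposition~\ref{pr:final} holds.

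Assume this event. Soundness gives both claims for the retired clusters. If a block $B$ meets $W$ without containing it, then $B\cap W\mid W\setminus B$ is a tested dichotomy with zero mutual information, and it is retained. Hence $\hat\mu\leqslant\mu(X)$. A dichotomy that splits a strong block $B\subset W$ has mutual information at least $\gamma(B)\geq\varepsilon$, so it is not retained. Hence $B$ is a block of $\hat\mu$.

\paragraph{Sample size.} Step~2 has at most $322$ rounds, because $0.995^{322}<1/5$. Each round at least halves $m$. For $m_0$ large enough, the sum of $m^{-0.05}$ over all rounds is thus at most $30m_0^{-0.05}\leq\zeta/2$, and the sum of $1/g$ over the rounds of Step~4 is at most $1$. By \eqref{eq:nu}, the rounds use at most $O(n/\zeta)+\zeta n\sqrt L/\varepsilon$ observations in total. The pilot batch and Step~3 use $O(n/\zeta^2)$. Adding \eqref{eq:last}, we obtain at most
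$$O(n/\zeta^2)+\frac n\varepsilon\left[(1+11\zeta)\sqrt L+2\sqrt{m_0+2}\right]$$
observations, which implies \eqref{eq:up}.

\paragraph{Running time.} Scores are computed only for the clusters that actually occur, and there are fewer than $2n$ of them in each round. Step~3 has fewer than $n$ iterations, and Step~5 involves fewer than $2^{m_0}$ tests. All these operations are regressions, inner products or eigendecompositions in dimension at most $n$.

\section{Proof of Theorem~\ref{th:low}} \label{an:low}

Let $p=\lfloor n/2\rfloor$, $a=\{1,\dots,p\}$ and $\zeta=\eta/100$. All $o(\cdot)$ terms refer to $n\to\infty$ with $\eta$ fixed, uniformly in the remaining parameters.

\paragraph{Reduction to one test.} Call a centered nonsingular normal variable $Y$ \emph{regular} if the covariance matrices of $Y_a$ and $Y_{\bar a}$ have their eigenvalues in $[1/3,3]$. On each side of $a\mid\bar a$, let $i_0$ be the first index. Set $X_{i_0}=Y_{i_0}$, and $X_i=Y_{i_0}+\delta Y_i$ for the other indices on that side. As $\delta\to0$, the correlations within each side tend to $1$, uniformly over regular $Y$. Fix $\delta>0$ so small that any two variables on the same side have mutual information at least $\varepsilon$.

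Every dichotomy other than $a\mid\bar a$ then carries mutual information at least $\varepsilon$, while $I(X_a;X_{\bar a})=I(Y_a;Y_{\bar a})$. If this last quantity is zero, then $\mu(X)=a\mid\bar a$. If it is at least $\varepsilon$, then $\mu(X)$ has one block. In both cases $\gamma(X)\geq\varepsilon$. Consequently, for $k=k^*$ as well as for $k=k^\circ$, there is a test of $I(Y_a;Y_{\bar a})=0$ against $I(Y_a;Y_{\bar a})\geq\varepsilon$ that uses $k$ observations and has both errors at most $\alpha$ for regular $Y$. We bound $k$ from below for any such test. The null distribution will always be $\mathcal N(0,\Id)$.

\paragraph{The bound $n/2$.} We use the second moment method, as in \citet{Cai-2013}. Suppose that $k\leq n/2$. Let $v$ be uniform on the unit sphere, and give $Y$ the covariance matrix $\Id-(1-\omega)vv^\top$, where $\omega=\frac29e^{-2\varepsilon}$. With probability $1-o(1)$, we have $\|v_a\|_2^2\in[1/3,2/3]$. In that case $Y$ is regular and
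$$2I(Y_a;Y_{\bar a})\geq\ln\frac{\|v_a\|_2^2(1-\|v_a\|_2^2)}{\omega}\geq2\varepsilon.$$
The total variation distance between the null distribution of the sample and its mixture over $v$ must therefore be at least $1-2\alpha-o(1)\geq1/2-o(1)$.

Let $f_0$, $f_1$ and $f_2$ be the centered normal densities with covariance matrices $\Id$, $\Sigma_1\preceq\Id$ and $\Sigma_2\preceq\Id$. Direct integration gives $\int f_1f_2/f_0=\det[\Id-(\Id-\Sigma_1)(\Id-\Sigma_2)]^{-1/2}$. With $v'$ an independent copy of $v$, the null second moment of the likelihood ratio of the mixture is thus
$$\E\left[1-(1-\omega)^2\langle v,v'\rangle^2\right]^{-k/2}\leq\E\left[1-\langle v,v'\rangle^2\right]^{-n/4}=\frac{\Gamma(\frac n4-\frac12)\,\Gamma(\frac n2)}{\Gamma(\frac n4)\,\Gamma(\frac n2-\frac12)}\longrightarrow\sqrt2.$$
Here $\Gamma$ is Euler's function, and we used that $\langle v,v'\rangle^2$ is beta distributed with parameters $\frac12$ and $\frac{n-1}2$. The total variation distance is at most $\frac12(\sqrt2-1)^{1/2}+o(1)<1/3$, a contradiction.

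\paragraph{The second bound.} Write $z=z_\alpha$, and note that $z\leq\sqrt{2L}\leq\sqrt2\,n^{1/8}$. Suppose that
\begin{equation} \label{eq:contra}
 k+\frac{2n}\zeta<(1-\eta)\frac{nz}{\sqrt2\,\varepsilon}.
\end{equation}
This forces $\varepsilon\leq z$. Let $Y_a$ be standard normal, and let $Y_{\bar a}$ be $\beta^\top Y_a$ plus independent standard normal noise. If $n$ is odd, append one more independent standard normal coordinate to $Y_{\bar a}$. Under the null, the $p$-by-$p$ matrix $\beta$ is zero. Under the alternative, its entries are drawn independently from $\mathcal N(0,\tau^2)$, where $\tau^2=2(1+4\zeta)\varepsilon/p^2$.

By \eqref{eq:ds}, \eqref{eq:cov} and \eqref{eq:alpha}, with probability $1-o(\alpha)$ we have $\|\beta\|^2\leq9p\tau^2\leq\zeta$ and $\|\beta\|_F^2\geq(1-\zeta)p^2\tau^2$. In that case $Y$ is regular and
$$2I(Y_a;Y_{\bar a})=\ln\det(\Id+\beta^\top\beta)\geq(1-\zeta)\|\beta\|_F^2\geq2\varepsilon.$$

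Set $\ell=(\sqrt k+2\sqrt p)^2\leq(1+\zeta)(k+2n/\zeta)$. We show that the sample can be simulated from $\hat\beta=\beta+G/\sqrt\ell$, where $G$ is a standard normal matrix. Draw independent $k$-by-$p$ standard normal matrices $U$ and $G'$. By \eqref{eq:ds}, $\|U\|^2\leq\ell$ with probability $1-o(\alpha)$. On this event, set
$$V=U\hat\beta+(\Id-UU^\top/\ell)^{1/2}G'.$$
Given $U$ and $\beta$, the matrix $V-U\beta$ is standard normal, so $(U,V)$ has the required conditional distribution.

We thus obtain a test, based on $\sqrt\ell\,\hat\beta$, of $\mathcal N(0,\Id)$ against $\mathcal N(0,(1+\lambda)\Id)$ in dimension $p^2$, where $\lambda=\ell\tau^2$. Both of its errors are at most $(1+o(1))\alpha$. By \eqref{eq:contra}, for large $n$,
\begin{equation} \label{eq:lambda}
 \lambda\leq(1-\eta/2)\,2\sqrt2\,z/p.
\end{equation}
By the Neyman--Pearson lemma, there is a threshold $t$ for which $\Pr(\chi^2_{p^2}>t)$ and $\Pr[(1+\lambda)\chi^2_{p^2}\leq t]$ are both at most $(1+o(1))\alpha$. Cram\'er's theorem applies because $z=o(p^{1/3})$. Moreover, $\bar\Phi((1-\zeta)z)/\bar\Phi(z)$ is bounded below by a constant larger than $1$ for $z\geq z_{1/4}$. Setting $y=(1-\zeta)\sqrt2\,z/p$, we conclude that, for large $n$,
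$$t\geq p^2(1+y)\qquad\mbox{and}\qquad\frac t{1+\lambda}\leq p^2(1-y).$$
Hence $\lambda\geq2y$, which contradicts \eqref{eq:lambda}.

\section{Proof of Proposition~\ref{pr:all}} \label{an:all}

Write $n=2p$ and $\nu=k-1$. Let $G$ be a $\nu$-by-$n$ standard normal matrix, let $G_a$ consist of its columns in $a$, and set $F(a)=\ln\det(G_a^\top G_a)$. By Gram--Schmidt orthogonalization, for fixed $a$, $F(a)$ is a sum of independent variables $\ln\chi^2_{\nu-i+1}$, $i\leq n_a$. Each has variance $O(1/\nu)$ and mean $e_i=\ln2+\psi((\nu-i+1)/2)$, where $\psi$ is the digamma function. For a balanced dichotomy, the null distribution of $T_a/\nu$ is that of
\begin{equation} \label{eq:null}
 F(a)+F(\bar a)-F(N)=e^*+O_P(\sqrt{n/\nu}),\qquad e^*=\sum_{i=1}^p(e_i-e_{p+i}).
\end{equation}

\paragraph{Chi-squared $p$-values.} Let $X$ have two independent blocks $a$ and $\bar a$ of size $p$, each with covariance matrix $\Id+\mathbf1\mathbf1^\top$. Correlations within blocks equal $1/2$, so $\gamma(X)\geq\frac12\ln\frac43$. Since $\psi'(x)\geq1/x$, we have $e_i-e_{p+i}\geq-\ln(1-p/\nu)$. Equation~\eqref{eq:null} then gives
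$$T_a\geq p^2+\frac{p^3}{2\nu}-O_P(\sqrt{n\nu}).$$
With probability tending to $1$, this exceeds $p^2+2p\sqrt n+2n$, so that the chi-squared $p$-value is at most $e^{-n}$. For large $n$, this is below the level divided by the number of tests. The only valid dichotomy is then rejected, and the estimate differs from $\mu(X)$.

\paragraph{Exact $p$-values.} Let $\Sigma=\Id+\mathbf1\mathbf1^\top$. Then $\mu(X)$ has one block, and again $\gamma(X)\geq\frac12\ln\frac43$. It is enough to find a dichotomy whose $p$-value exceeds $1/2$, since it cannot be rejected. Represent the centered data as $H=G\Sigma^{1/2}$. Let $\mathcal E$ be the event that all singular values of $G$ lie in $[\sqrt\nu/3,2\sqrt\nu]$. Its probability tends to $1$ by \eqref{eq:ds}.

We build $a\mid\bar a$ by revealing the columns of $G$ in pairs and placing one column of each pair on each side. After $i$ pairs, let $P$ and $P'$ be the projections onto the orthogonal complements of the spans of the two sides. For the next pair $(y,y')$, choose the placement that gives the smaller increment of $F(a)+F(\bar a)$. This increment is
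$$\min\left\{\ln\|Py\|_2^2+\ln\|P'y'\|_2^2,\ \ln\|P'y\|_2^2+\ln\|Py'\|_2^2\right\}.$$
Its conditional variance is $O(1/\nu)$. Its conditional mean is $2e_{i+1}-\frac12\E|\phi(y)-\phi(y')|$, where $\phi(y)=\ln(\|Py\|_2^2/\|P'y\|_2^2)$. Since $\E\phi(y')=0$,
$$\E|\phi(y)-\phi(y')|\geq\E|\phi(y)|\geq\E\frac{|y^\top(P-P')y|}{\|y\|_2^2}=\frac{\E|y^\top(P-P')y|}\nu\geq\frac{\|P-P'\|_F}{3\nu}.$$
The equality uses the independence of the norm and the direction of $y$. The last step is H\"older's inequality: the quadratic form is centered, has variance $2\|P-P'\|_F^2$, and has a fourth moment of at most $15$ times its squared variance.

The quantity $\|P-P'\|_F^2$ is twice the sum of the squared sines of the $i$ principal angles between the two spans. On $\mathcal E$, each sine is at least the ratio of the extreme singular values of $G$, hence at least $1/6$. Add up the conditional means, and apply Chebyshev's inequality to the remaining martingale. For an absolute constant $c'>0$, we obtain
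$$F(a)+F(\bar a)-F(N)\leq e^*-c'n^{3/2}/\nu+O_P(1).$$

It remains to pass from $G$ to $H$. The matrix $H-G$ has rank one, and $\|H\|^2\leq(n+1)\|G\|^2$. On $\mathcal E$, interlacing of singular values gives $\det(H_b^\top H_b)\leq36(n+1)\det(G_b^\top G_b)$ for every $b\subset N$. Also, $\det(H^\top H)\geq\det(G^\top G)$. Therefore
$$T_a/\nu\leq e^*-c'n^{3/2}/\nu+2\ln[36(n+1)]+O_P(1).$$
With $c=c'/3$, the right-hand side is at most $e^*-\ln n+O_P(1)$. By \eqref{eq:null}, the exact $p$-value of this dichotomy tends to $1$ in probability.

\end{document}
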